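# Finding the Order and Testing Homogeneity for the Cholesky Factors of Several Gaussian Covariance Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Joint estimation of covariance matrices through the Cholesky decomposition presupposes that the variables have a known order and that the groups have similar autoregressive parameters in that order. We determine the cost of checking this from data.

We consider $J$ Gaussian groups in dimension $p$, with $n$ observations per group and eigenvalues bounded above and below. We assume $n\ge C\{1+p^2/(J+p)\}\log(npJ)$. The null hypothesis is that the groups share their autoregressive matrix in some unknown order, with unrestricted innovation variances. For large $p$, the minimax separation in squared Frobenius norm is $p\sqrt{J+p}/n$, up to powers of $\log(npJ)$. When the order is given, it is $p\sqrt J/n$. An unknown order therefore costs about as much as $p$ additional groups.

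The rate is attained in polynomial time. The method also returns a nearly best order and positive definite joint estimators. It needs no sparsity, faithfulness, minimum signal strength or separation of variances.

## List of Notations

| Symbol | Meaning |
|---|---|
| $A'$, $\operatorname{diag}(A)$ | transpose and diagonal part of $A$ |
| $\Vert A\Vert$, $\Vert A\Vert_F$ | operator and Frobenius norms |
| $\langle A,B\rangle$, $A\circ B$ | $\operatorname{tr}(A'B)$ and the entrywise product |
| $c,C$ | positive constants depending only on $\kappa$ in (1.1) |
| $L$, $\rho$ | $\log(npJ)$ and $p\sqrt{J+p}/n$ |

# Chapter 1. Introduction

Jiang (2012) estimates several covariance matrices together by penalizing their Cholesky factors as a group. That thesis leaves two questions open (Section 2.4 and Chapter 5). How can the variables be ordered when no natural order exists? How can homogeneity of the autoregressive parameters be tested? The questions are linked, because groups that agree exactly in one order may disagree in another. We answer them together.

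Throughout, $p,J\ge2$, and group $j$ supplies $n$ independent observations from $N(0,\Sigma_j)$. The groups are independent. For a known constant $\kappa>1$,
$$\kappa^{-1}I\preceq\Sigma_j\preceq\kappa I,\qquad j=1,\dots,J.\tag{1.1}$$

## 1.1 Cholesky Decomposition in an Arbitrary Order

For an order $\pi$ of $\{1,\dots,p\}$, write $k\prec l$ if $k$ precedes $l$, and put
$$x^\pi_{kl}=1\{k\prec l\},\qquad U_\pi A=x^\pi\circ A.$$
Call $A$ *$\pi$-lower* if $U_\pi A=0$.

Every positive definite $\Sigma$ has a unique $\pi$-lower matrix $T=T_\pi(\Sigma)$ with unit diagonal such that $D=T\Sigma T'$ is diagonal. Row $k$ of $T$ holds the negated coefficients of the regression of variable $k$ on its predecessors, and $D$ holds the residual variances (Pourahmadi 1999).

## 1.2 Heterogeneity

Let $\bar T_\pi$ be the average of the matrices $T_\pi(\Sigma_j)$. Define
$$H(\pi)=\sum_j\|T_\pi(\Sigma_j)-\bar T_\pi\|_F^2=\frac1{2J}\sum_{j,j'}\|T_\pi(\Sigma_j)-T_\pi(\Sigma_{j'})\|_F^2,\qquad H^*=\min_\pi H(\pi).$$
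The hypothesis $H^*=0$ says that all groups follow one recursive linear model, with common coefficients and group-specific error variances. We want to test it, to find an order with small $H$, and to use that order for estimation.

# Chapter 2. Literature Review

## 2.1 Joint Estimation

Pourahmadi, Daniels and Park (2007) fit a common autoregressive matrix to several groups by maximum likelihood. Jiang (2012) encourages common zeros and ties by group penalties. Both take the order as given.

Wang, Segarra and Uhler (2020) allow an unknown common order. Their guarantees concern the global optimum of an $\ell_0$-penalized likelihood, with $J=o(\log p)$ and conditions of beta-min type. Chang and Taskin (2026) give a Bayesian order-based treatment of several directed graphs.

## 2.2 Learning an Order from Heterogeneous Data

Changes in error variances can identify a structural model (Rigobon 2003; Ghassami et al. 2017). Rothenhäusler et al. (2015) exploit this by joint diagonalization, and also allow cycles and hidden variables. Their identifiability condition requires distinct variables to have distinct variance profiles. Recent identification results include Montagna and Locatello (2026) and Zou, Li and Lin (2026).

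On the negative side, Gu et al. (2025) prove that it is NP-hard to decide whether a single response has a nontrivial regression that is invariant across two groups. Kunisky et al. (2024) study detection of a planted ranking in a random directed graph. Their null hypothesis is pure noise, whereas ours contains every order and arbitrary coefficients.

## 2.3 Borrowed Tools

We use four ideas from other areas.

- Hazan, Kale and Shalev-Shwartz (2012) relax orders through a logarithmic factorization bound for triangular matrices.
- Guédon and Vershynin (2016) control the noise in a semidefinite program by Grothendieck's inequality.
- Our rounding is ball growing for feedback arc sets (Seymour 1995; Even et al. 1998), in the randomized form used by Bernstein, Nanongkai and Wulff-Nilsen (2022).
- The lower bound uses information percolation (Polyanskiy and Wu 2020; Abbe and Boix-Adserà 2020).

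## 2.4 Motivation and Significance

A test of homogeneity must be valid even when the order is not identifiable, so it cannot rest on an identification theorem. To our knowledge, neither the minimax rate for this problem nor a polynomial-time procedure attaining it was known. There are three new ingredients.

1. Up to constants, $H(\pi)$ is the weight of the backward arcs in one directed graph that does not depend on $\pi$.
2. Estimating this graph directly gives the bound $p^{3/2}\sqrt J/n$, which is too large by a factor of order $\sqrt{\min(J,p)}$. We remove that factor by learning a linear filter shared by all groups.
3. The lower bound hides, below the noise level, whether a long feedback loop is closed.

Chapter 3 gives the method and results, and Chapter 4 concludes. The Appendix proves the theorems.

# Chapter 3. Model Description

## 3.1 Heterogeneity as a Feedback Arc Cost

**Proposition 3.1.** *Let $\Sigma,\tilde\Sigma$ have eigenvalues in $[1/a,a]$. For any order $\pi$, put $T=T_\pi(\Sigma)$ and $\tilde T=T_\pi(\tilde\Sigma)$. Then*
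$$a^{-5}\|T-\tilde T\|_F\le\|U_\pi(\Sigma\tilde\Sigma^{-1})\|_F\le a^5\|T-\tilde T\|_F.$$
*In particular, $\|T-\tilde T\|_F\le a^6\|\Sigma-\tilde\Sigma\|_F$.*

*Proof.* If $A,B$ are $\pi$-lower, then $U_\pi(AMB)=U_\pi(A\,(U_\pi M)\,B)$. Hence $\|U_\pi(AMB)\|_F\le\|A\|\|B\|\|U_\pi M\|_F$, and using the inverses gives a reverse bound. Apply this to
$$\Sigma\tilde\Sigma^{-1}=(T^{-1}D)\,(\tilde TT^{-1})'\,(\tilde D^{-1}\tilde T).$$
By Lemma A.1, the outer factors and their inverses have norm at most $a^2$. The image of the middle factor under $U_\pi$ is $((\tilde T-T)T^{-1})'$, whose norm is within a factor $a$ of $\|T-\tilde T\|_F$. The last claim follows from $U_\pi I=0$. ∎

Put $b=2\kappa^3$. For symmetric $S$, let $[S]$ be $S$ with its eigenvalues clipped to $[1/b,b]$.

A *batch* consists of $m$ observations from every group. It gives sample covariance matrices $S_j$, their average $\bar S$, and $\hat K=[\bar S]^{-1}$. A *draw* is the tuple $Y_j=S_j\hat K$, where the $S_j$ and $\hat K$ come from two different batches. Define
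$$K=E\hat K,\qquad \Theta_j=EY_j=\Sigma_jK,\qquad G_j=Y_j-\Theta_j,$$
$$W=\sum_j\Theta_j\circ\Theta_j,\qquad w(\pi)=\langle W,x^\pi\rangle.$$
Lemma A.2 shows that $w(\pi)$ is comparable to $H(\pi)$ for every $\pi$, up to an additive term $Cp/m$. Minimizing $w$ is a feedback arc set problem with nonnegative weights.

## 3.2 Removing the Symmetric Noise

The noise has total squared size of order $Jp^2/m$. Most of it is close to a symmetric matrix multiplied by $K$. Let $K_0$ be the matrix $\hat K$ from a separate batch, and define the linear space
$$\mathcal Z=\{\Delta K_0:\ \Delta=\Delta',\ \operatorname{diag}(\Delta K_0)=0\}.$$
Let $\Pi$ be the orthogonal projection onto $\mathcal Z$ in the Frobenius inner product.

**Proposition 3.2.** *Let $K_0$ be any symmetric matrix with eigenvalues in $[1/b,b]$, and put $\beta=1/(2b^4)$.*

*(i) For every $Z\in\mathcal Z$ and every order $\pi$, $\|U_\pi Z\|_F^2\ge\beta\|Z\|_F^2$.*

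*(ii) For symmetric $\Delta$, $\operatorname{dist}(\Delta K_0,\mathcal Z)\le b^2\|\operatorname{diag}(\Delta K_0)\|_F$.*

*Proof.* (i) Write $Z=\Delta K_0$ and $K_0=V'V$ with $V$ $\pi$-lower, so that $\|V\|\|V^{-1}\|\le b$. The matrix $VZV^{-1}=V\Delta V'$ is symmetric. Also $Z-U_\pi Z$ is $\pi$-lower with zero diagonal, and conjugation by $V$ preserves this property. Thus $VZV^{-1}$ and $V(U_\pi Z)V^{-1}$ agree on and above the diagonal in the order $\pi$. Therefore
$$\|Z\|_F\le b\|VZV^{-1}\|_F\le\sqrt2\,b^2\|U_\pi Z\|_F.$$

(ii) Subtract from $\Delta$ the diagonal matrix with entries $(\Delta K_0)_{kk}/(K_0)_{kk}$. ∎

Part (ii) will show that $I-\Pi$ reduces the squared size of the noise to about $p(J+p)/m$. This projection also creates a bias lying in $\mathcal Z$. By part (i), a fixed fraction of the bias sits in the entries selected by the best order, where the signal is small. The method repeatedly looks for those entries and removes the bias there.

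## 3.3 The Filtered Ordering Method

Let $\|x\|_{\max}$ be the least $g$ for which $x_{kl}=\langle u_k,v_l\rangle$ with vectors of squared length at most $g$. Let $\mathcal X$ be the set of matrices $x\in[0,1]^{p\times p}$ satisfying
$$x_{kk}=0,\qquad x_{kl}+x_{lk}=1\ \ (k\ne l),\qquad x_{kl}\le x_{ki}+x_{il},\qquad \|x\|_{\max}\le2\lceil\log_2p\rceil.$$
Every $x^\pi$ lies in $\mathcal X$. Indeed, repeated bisection of the order writes $x^\pi$ as a sum of $\lceil\log_2p\rceil$ matrices. Each consists of all-one rectangles with disjoint rows and disjoint columns, and so has $\|\cdot\|_{\max}\le1$.

Let $R=\lceil C_1L\rceil$. Divide the first half of the data into $4R+9$ batches, with $m=\lfloor n/(8R+18)\rfloor$. Each use of $Y,\tilde Y$ below takes two fresh draws.

**Step 1 (filter).** Compute $K_0$ and put $P_0=I-\Pi$. For $r=0,\dots,R-1$, choose $x_r\in\mathcal X$ to maximize
$$\hat g_r(x)=\sum_j\big\langle(P_rY_j)\circ(P_r\tilde Y_j-2\tilde Y_j),\,x\big\rangle,$$
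and define the linear map $P_{r+1}$ by
$$P_{r+1}A=P_rA-\Pi(x_r\circ P_rA).\tag{3.1}$$

**Step 2 (order).** Put $\hat W=\sum_j(P_RY_j)\circ\tilde Y_j$. Choose $\hat x\in\mathcal X$ to minimize $\langle\hat W,x\rangle$. Round it to an order $\hat\pi$ as in Section 3.4.

**Step 3 (test).** Put $Q_\pi=\sum_j\langle Y_j\circ\tilde Y_j,x^\pi\rangle$. Reject $H^*=0$ if $Q_{\hat\pi}>C_2L^8\rho$.

**Step 4 (estimation).** Compute $\bar S$ from the third quarter of the data and the $S_j$ from the last quarter. Put
$$\hat T=T_{\hat\pi}([\bar S]),\qquad \hat D_j=[\operatorname{diag}(\hat TS_j\hat T')],\qquad \hat\Sigma_j=\hat T^{-1}\hat D_j(\hat T^{-1})'.$$

## 3.4 Computation Issue

Each optimization is a semidefinite program of polynomial size. The matrix with all off-diagonal entries $1/2$ lies in the relative interior of $\mathcal X$. We need only a feasible point whose value is within $1/n$ of the optimum, and the ellipsoid method finds one in polynomial time. The maps $P_r$ are stored as $p^2\times p^2$ matrices.

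To round $x\in\mathcal X$, apply the following recursion, starting from $\mathcal V=\{1,\dots,p\}$ and stopping at singletons.

1. Pick any $v\in\mathcal V$. Draw $\zeta\in[0,1/4]$ with density proportional to $e^{-\lambda\zeta}$, where $\lambda=4\log(p+1)$.
2. The sets $\{k\in\mathcal V\setminus\{v\}:x_{vk}\le1/4\}$ and $\{k\in\mathcal V\setminus\{v\}:x_{kv}\le1/4\}$ are disjoint. If the first is no larger than the second, place $\mathcal B=\{k\in\mathcal V:x_{vk}\le\zeta\}$ before the rest of $\mathcal V$. Otherwise place $\mathcal B=\{k\in\mathcal V:x_{kv}\le\zeta\}$ after the rest.
3. Order $\mathcal B$ and $\mathcal V\setminus\mathcal B$ recursively.

Always $1\le|\mathcal B|\le(|\mathcal V|+1)/2$, so the recursion ends after $p-1$ splits.

## 3.5 Main Results

Theorems 3.1, 3.2 and 3.4 assume (1.1) and
$$n\ge C_0L\Big(1+\frac{p^2}{J+p}\Big),\tag{3.2}$$
where $C_0,C_1,C_2$ are suitable constants depending only on $\kappa$. For fixed $J$, this asks for $n$ of order $pL$. For $J\ge p^2$, a logarithmic number of observations per group suffices.

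**Theorem 3.1 (order).** *With probability at least $0.99$,*
$$H(\hat\pi)\le C\big(H^*\log^2p+L^8\rho\big).$$

**Theorem 3.2 (test).** *The test in Step 3 rejects with probability at most $0.05$ if $H^*=0$. It rejects with probability at least $0.95$ if $H^*\ge CL^8\rho$.*

*If an order $\pi$ is given, a test based on $Q_\pi$ with $m=\lfloor n/4\rfloor$ distinguishes $H(\pi)=0$ from $H(\pi)\ge Cp\sqrt J/n$ with the same error bounds.*

The next theorem shows that the first rate is optimal up to logarithms, and the second up to constants. It applies to all tests, whatever their running time.

**Theorem 3.3 (lower bound).** *Let $p\ge p_0(\kappa)$ and $nJ\ge p$. Over the class (1.1), every test of $H^*=0$ against*
$$H^*\ge\frac cn\Big(p\sqrt J+\frac{p^{3/2}}{\log^{3/2}p}\Big)$$
*has worst-case type I and type II errors whose sum is at least $1/2$. For a given order $\pi$, the same holds for testing $H(\pi)=0$ against $H(\pi)\ge cp\sqrt J/n$.*

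**Theorem 3.4 (estimation).** *With probability at least $0.9$,*
$$\sum_j\Big(\|\hat\Sigma_j-\Sigma_j\|_F^2+\|\hat\Sigma_j^{-1}-\Sigma_j^{-1}\|_F^2\Big)\le C\Big(\frac{p(J+p)}n+H^*\log^2p+L^8\rho\Big).$$
*Suppose further that $H^*=0$, with common autoregressive matrix $T$ and variance matrices $D_j$. Put $\Lambda_j=D_j\bar D^{-1}$, where $\bar D$ is the average of the $D_j$. If*
$$\Gamma=\min_{k\ne l}\sum_j(\Lambda_{j,kk}-\Lambda_{j,ll})^2>0,$$
*then on the same event $\|\hat T-T\|_F^2\le C\{p^2/(nJ)+L^8\rho/\Gamma\}$.*

The homogeneous model with a known order has of order $p(J+p)$ free parameters, which explains the first term. The term $L^8\rho$, paid for finding the order, is no larger once $J+p\ge L^{16}$. Separate sample covariance matrices have total expected squared error of order $Jp^2/n$.

# Chapter 4. Conclusion

For well-conditioned Gaussian groups satisfying (3.2), an order can be found and homogeneity tested in polynomial time. The test is minimax optimal up to logarithms. In the same sense, not knowing the order costs the test nothing when $J\ge p$.

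Homogeneity here means equal coefficients. We do not test equality of zero patterns, and we do not exploit sparsity. The powers of $L$ and the threshold constants are not optimized, and no simulations are reported. Exact logarithmic factors and sample sizes below (3.2) remain open.

# Appendix A

We use four standard facts (see Vershynin 2018). Here $z$ is a standard Gaussian vector and $t\ge1$.

- **(F1)** With probability at least $1-2e^{-t}$, $|z'Mz-\operatorname{tr}M|\le C(\|M\|_F\sqrt t+\|M\|t)$.
- **(F2)** If $f$ is 1-Lipschitz, then $|f(z)-Ef(z)|\le C\sqrt t$ with probability at least $1-2e^{-t}$.
- **(F3)** Let an $N\times q$ matrix have independent centered entries that are standard Gaussian or bounded by one. Its norm is at most $C(\sqrt N+\sqrt q+\sqrt t)$ with probability at least $1-2e^{-t}$.
- **(F4)** Grothendieck's inequality: $|\langle M,x\rangle|\le2\|x\|_{\max}\max_{u,v\in\{\pm1\}^p}u'Mv$.

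If $C_0$ is large, (3.2) gives
$$m\ge\max(1,cn/L),\qquad p^2/m\le J+p,\qquad mJ\ge C'p,\tag{A.1}$$
with $C'$ as large as needed. The last inequality uses $pJ\ge p+J$.

"With high probability" means outside an event of probability at most $(npJ)^{-5}$. We use $O(R)$ such events, so their total failure probability is below $0.005$.

## A.1 Five Lemmas

The first lemma is a dimension-free form of Lemma A.2 of Jiang (2012).

**Lemma A.1.** *If $\Sigma$ has eigenvalues in $[1/a,a]$, then in every order $D$, $D^{-1}$, $T$ and $T^{-1}$ have norm at most $a$.*

*Proof.* Row $t_k$ of $T$ has length at least one, so $D_{kk}=t_k'\Sigma t_k\ge1/a$. As a residual variance, $D_{kk}\le\Sigma_{kk}\le a$. The bounds on $T$ and $T^{-1}$ follow because $D^{-1/2}T\Sigma^{1/2}$ is orthogonal. ∎

We next need a Lipschitz property. For two $mJ\times p$ data matrices $X,X^\circ$,
$$\|\hat K(X)-\hat K(X^\circ)\|_F\le C(mJ)^{-1/2}\|X-X^\circ\|_F.\tag{A.2}$$
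To see this, apply the even Lipschitz function $f(s)=1/[s^2]$ to the symmetric matrix $(mJ)^{-1/2}\begin{pmatrix}0&X\\X'&0\end{pmatrix}$. The lower right block of the result is $\hat K(X)$. For symmetric $A,B$ with eigenpairs $(\alpha_i,u_i)$ and $(\beta_k,v_k)$,
$$\|f(A)-f(B)\|_F^2=\sum_{i,k}\{f(\alpha_i)-f(\beta_k)\}^2(u_i'v_k)^2\le\operatorname{Lip}(f)^2\|A-B\|_F^2,$$
which proves (A.2).

**Lemma A.2.** *For every order $\pi$, $cH(\pi)\le w(\pi)\le CH(\pi)+Cp/m$.*

*Proof.* Write $T_j,D_j$ for the factors of $\Sigma_j$ in the order $\pi$. The eigenvalues of $K$ lie in $[1/b,b]$, so Proposition 3.1 gives
$$w(\pi)\ge c\sum_j\|T_j-T_\pi(K^{-1})\|_F^2\ge cH(\pi).$$

For the upper bound, choose $T^\circ$ among the $T_j$ so that $\sum_j\|T_j-T^\circ\|_F^2\le2H(\pi)$. Let $\Sigma_j^\circ$ have factors $T^\circ,D_j$, and let $K^\circ$ be the mean of $\hat K$ under these covariance matrices. Couple the observations as $T_j^{-1}D_j^{1/2}z$ and $(T^\circ)^{-1}D_j^{1/2}z$. Lemma A.1 and (A.2) give
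$$\sum_j\|\Sigma_j-\Sigma_j^\circ\|_F^2+J\|K-K^\circ\|_F^2\le CH(\pi).$$
It remains to show that $\sum_j\|U_\pi(\Sigma_j^\circ K^\circ)\|_F^2\le Cp/m$.

Under the $\Sigma_j^\circ$, the matrix $F=T^\circ\bar S(T^\circ)'$ has mean $\bar D$. Let $\mathcal E=\{\bar D/2\preceq F\preceq2\bar D\}$. By (F1), a $1/4$-net of the sphere and (A.1), $\Pr(\mathcal E^c)\le2e^{-cmJ}$. On $\mathcal E$ no clipping occurs.

Both $\mathcal E$ and the law of $F$ are invariant under conjugation by diagonal sign matrices. Hence $\Delta=E(F^{-1}1_{\mathcal E})$ is diagonal, and
$$\|K^\circ-(T^\circ)'\Delta T^\circ\|\le Ce^{-cmJ}.$$
Now $\Sigma_j^\circ(T^\circ)'\Delta T^\circ=(T^\circ)^{-1}D_j\Delta T^\circ$ is $\pi$-lower. The required sum is therefore at most $CJpe^{-cmJ}\le Cp/m$. ∎

For a tuple $A=(A_1,\dots,A_J)$, write $|A|_2^2=\sum_j\|A_j\|_F^2$ and $|A|_\infty=\max_j\|A_j\|_F$. Norms of linear maps on matrices are taken with respect to the Frobenius norm.

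**Lemma A.3.** *Let $A$ be fixed and $t\ge1$. With probability at least $1-4e^{-t}$,*
$$\Big|\sum_j\langle A_j,G_j\rangle\Big|\le C\big(|A|_2\sqrt{t/m}+|A|_\infty\,t/m\big).\tag{A.3}$$
*If $O$ is a fixed linear map of norm at most $C\sqrt L$, then with high probability*
$$\sup_{x\in\mathcal X}\Big|\sum_j\langle A_j\circ OG_j,x\rangle\Big|\le CL^{5/2}\big(|A|_2\sqrt{p/m}+|A|_\infty\,p/m\big).\tag{A.4}$$

*Proof.* Write $G_j=(S_j-\Sigma_j)\hat K+\Sigma_j(\hat K-K)$.

Given $\hat K$, the first part contributes a centered Gaussian quadratic form. Its matrix has Frobenius norm at most $C|A|_2/\sqrt m$ and operator norm at most $C|A|_\infty/m$, so (F1) applies.

The second part contributes $\langle\sum_j\Sigma_jA_j,\hat K-K\rangle$. Here $\|\sum_j\Sigma_jA_j\|_F\le\kappa\sqrt J|A|_2$, so (A.2) and (F2) apply. This proves (A.3).

For sign vectors $u,v$, apply (A.3) to the tuple $O^*(A_j\circ uv')$ with $t=CpL$, where $O^*$ is the adjoint. A union bound over the $4^p$ pairs, followed by (F4), gives (A.4). ∎

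Put $\varepsilon=L^5p\sqrt{J+p}/m$. By (A.1), $\varepsilon\le CL^6\rho$.

**Lemma A.4.** *Let $P$ be a linear map determined by earlier batches, with $P\mathcal Z=\{0\}$ and norm at most $C\sqrt L$. Put $\Xi_j=P\Theta_j-\Theta_j$ and $e=|\Xi|_2^2$. Let $\tilde P$ be $I$ or $P-2I$, and fix $\delta>0$. With high probability, for all $x\in\mathcal X$,*
$$\Big|\sum_j\big\langle PY_j\circ\tilde P\tilde Y_j-P\Theta_j\circ\tilde P\Theta_j,\,x\big\rangle\Big|\le\delta\langle W,x\rangle+\delta e+C_\delta\,\varepsilon.$$

*Proof.* The difference inside the inner product equals
$$P\Theta_j\circ\tilde P\tilde G_j+\tilde P\Theta_j\circ PG_j+PG_j\circ\tilde P\tilde G_j.$$
We have $P\Theta_j=\Theta_j+\Xi_j$, and $\tilde P\Theta_j$ is $\Theta_j$ or $\Xi_j-\Theta_j$. So there are three types of terms, and each of the first two occurs at most twice. Let $h=\sqrt{p/m}+p/m$. By (A.1),
$$h^2\le C(J+p)/m\qquad\text{and}\qquad h^2\le Cp\sqrt{J+p}/m.$$

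*Terms $\Xi_j\circ OG_j$.* By (A.4), each contributes at most $CL^{5/2}h\sqrt e\le\delta e/2+C_\delta\varepsilon$.

*Terms $\Theta_j\circ OG_j$.* By (A.3) with $t=CL$, simultaneously for all $k,l$,
$$\Big|\sum_j\Theta_{j,kl}(OG_j)_{kl}\Big|\le CL^{3/2}\sqrt{W_{kl}/m}.$$
This is at most $\delta W_{kl}/2$ whenever $W_{kl}\ge C_\delta L^3/m$. Since $x\ge0$, these entries contribute at most $\delta\langle W,x\rangle/2$.

The restriction $A$ of $\Theta$ to the other entries satisfies $|A|_2\le C_\delta\,pL^{3/2}/\sqrt m$. By (A.4), it contributes at most $C_\delta L^4ph/\sqrt m\le C_\delta\varepsilon$.

*The product term.* Decompose
$$G_j=(S_j-\Sigma_j)K_0+(S_j-\Sigma_j)(\hat K-K_0)+\Sigma_j(\hat K-K).$$
By (A.2) and (F2), with high probability every entry of $\hat K-K$ and $K_0-K$ is at most $C\sqrt{L/(mJ)}$ in absolute value. For $F\in\{K_0,\hat K-K_0\}$, which is independent of $S_j$, (F1) bounds entry $(k,l)$ of $(S_j-\Sigma_j)F$ by $CL/\sqrt m$ times the length of column $l$ of $F$. With high probability this holds for all $j,k,l$.

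Proposition 3.2(ii) and (A.1) now give
$$\max_j\operatorname{dist}(G_j,\mathcal Z)^2\le CL^3\Big(\frac pm+\frac{p^3}{m^2J}+\frac{p^2}{mJ}\Big)\le CL^3\,\frac{p(J+p)}{mJ}.$$
Because $P$ annihilates $\mathcal Z$, the tuple $A_j=PG_j$ satisfies $|A|_\infty\le CL^2\sqrt{p(J+p)/(mJ)}$.

Condition on $G$ and apply (A.4) to $\tilde G$. Since $|A|_2\le\sqrt J|A|_\infty$ and $p/m\le\sqrt{Jp/m}$, the product term is at most $CL^{5/2}|A|_\infty\sqrt{Jp/m}\le C\varepsilon$. ∎

**Lemma A.5.** *For $x\in\mathcal X$, the rounding in Section 3.4 satisfies $\Pr(k\prec l)\le Cx_{kl}\log^2p$ for all $k\ne l$.*

*Proof.* The density of $\zeta$ is decreasing and equals $\lambda\{\Pr(\zeta\ge t)+1/p\}$ at $t\in[0,1/4]$.

Consider a call whose set contains both $k$ and $l$. Put $t=x_{vk}$ if $\mathcal B$ is placed first, and $t=x_{lv}$ if it is placed last. By the triangle inequality, this call can place $k$ before $l$ only if $t\le\zeta<t+x_{kl}$. Given the past, that event has probability at most
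$$\lambda x_{kl}\{\Pr(\zeta\ge t)+1/p\}.$$
There are at most $p$ such calls. Whenever $\zeta\ge t$, either the pair is separated or both indices enter $\mathcal B$, and the latter at least halves $|\mathcal V|-1$. So $\zeta\ge t$ occurs at most $1+\log_2p$ times. Summing over calls gives $\Pr(k\prec l)\le\lambda(2+\log_2p)x_{kl}$. ∎

## A.2 Proof of Theorems

### Proof of Theorem 3.1

By induction from (3.1), $P_r\mathcal Z=\{0\}$ and $P_rA-A\in\mathcal Z$ for every matrix $A$. With $\mathbf 1$ the all-one matrix, it follows that
$$P_{r+1}A-A=\Pi\big\{(\mathbf 1-x_r)\circ(P_rA-A)-x_r\circ A\big\}.$$
The projection is a contraction and the entries of $x_r$ lie in $[0,1]$. Convexity of the square therefore gives
$$\|P_{r+1}A-A\|_F^2\le\|P_rA-A\|_F^2-\big\langle(P_rA-A)\circ(P_rA-A)-A\circ A,\ x_r\big\rangle.\tag{A.5}$$
For $A\perp\mathcal Z$ we have $P_0A=A$, so (A.5) gives $\|P_rA-A\|_F^2\le r\|A\|_F^2$. Hence $P_r$ has norm at most $\sqrt{1+r}$, and Lemma A.4 applies in every round. We take $\delta=\beta/16$.

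Put $\Xi_{r,j}=P_r\Theta_j-\Theta_j$, $e_r=|\Xi_r|_2^2$, and
$$g_r(x)=\Big\langle\sum_j\Xi_{r,j}\circ\Xi_{r,j}-W,\ x\Big\rangle=\sum_j\big\langle P_r\Theta_j\circ(P_r-2I)\Theta_j,\,x\big\rangle.$$
Summing (A.5) over $A=\Theta_j$ gives $e_{r+1}\le e_r-g_r(x_r)$.

Let $\pi^*$ minimize $H$, and put $w^*=w(\pi^*)$. Since $\Xi_{r,j}\in\mathcal Z$, Proposition 3.2(i) gives
$$g_r(x^{\pi^*})\ge\beta e_r-w^*.$$
Also $\langle W,x\rangle\le e_r-g_r(x)$ on $\mathcal X$. Lemma A.4 therefore yields
$$(1+\delta)g_r(x)-2\delta e_r-C\varepsilon\le\hat g_r(x)\le(1-\delta)g_r(x)+2\delta e_r+C\varepsilon.$$
Comparing $x_r$ with $x^{\pi^*}$, we obtain
$$(1-\delta)g_r(x_r)\ge(1+\delta)(\beta e_r-w^*)-4\delta e_r-C\varepsilon.$$
Consequently
$$e_{r+1}\le(1-\beta/2)e_r+4w^*+C\varepsilon.$$
Since $e_0\le CJp$, a large enough $C_1$ gives $e_R\le C(w^*+\varepsilon)$.

The conditional mean of $\hat W$ is $W+\sum_j\Xi_{R,j}\circ\Theta_j$, and
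$$\Big|\sum_j\langle\Xi_{R,j}\circ\Theta_j,x\rangle\Big|\le\tfrac14\langle W,x\rangle+e_R.$$
Lemma A.4 with $\tilde P=I$ then shows that
$$|\langle\hat W-W,x\rangle|\le\tfrac12\langle W,x\rangle+C(w^*+\varepsilon)\qquad\text{for all }x\in\mathcal X.$$
Comparing $\hat x$ with $x^{\pi^*}$ gives $\langle W,\hat x\rangle\le C(w^*+\varepsilon)$.

The entries of $W$ are nonnegative. By Lemma A.5 and Markov's inequality, $w(\hat\pi)\le C(w^*+\varepsilon)\log^2p$, except with further probability $0.005$. Lemma A.2 and $\varepsilon\le CL^6\rho$ complete the proof. ∎

### Proof of Theorem 3.2

For fixed $\pi$, $EQ_\pi=w(\pi)$. Integrating (A.3) gives $E(\sum_j\langle A_j,G_j\rangle)^2\le C|A|_2^2/m$, and hence $E|G|_2^2\le CJp^2/m$. Expanding $Q_\pi$ and using the independence of the two draws,
$$\operatorname{Var}Q_\pi\le C\{w(\pi)/m+Jp^2/m^2\}.$$
By Chebyshev's inequality, with probability at least $0.99$,
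$$|Q_\pi-w(\pi)|\le\tfrac12w(\pi)+Cp\sqrt J/m.\tag{A.6}$$
With $m=\lfloor n/4\rfloor$, Lemma A.2 and (A.6) prove the claim for a given order.

Step 3 uses fresh data, so (A.6) also holds at $\hat\pi$. If $H^*=0$, Theorem 3.1 and Lemma A.2 give $Q_{\hat\pi}\le C_2L^8\rho$ with probability at least $0.98$. In general $w(\hat\pi)\ge cH^*$, so (A.6) forces rejection when $H^*\ge CL^8\rho$. ∎

### Proof of Theorem 3.3

It suffices to prove the bound for each of the two terms separately. For each, we construct two priors that lie in the respective hypotheses with probability $1-o(1)$ and whose data distributions are close. All $o(1)$ terms are uniform in $n$ and $J$ as $p\to\infty$. Fix $\gamma\in(0,1/4]$ with $(1+\gamma)^3/(1-\gamma)^2\le\kappa$. Variables not used below are independent and standard normal.

**The term $p\sqrt J/n$.** Take two blocks of $q=\lfloor p/2\rfloor$ variables, and let $a^4=c_0/(Jq^2n^2)$ with $c_0$ small. Even-numbered groups have covariance $I$. In odd-numbered groups the first block is standard normal, and the second is as follows.

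- Under the null, it is independent of the first and has covariance $(1+a^2q)I$.
- Under the alternative, it equals $B_j$ times the first block plus standard noise. All entries of all the $B_j$ are independent $N(0,a^2)$.

The null covariance matrices are diagonal, so $H(\pi)=0$ for every $\pi$.

Under the alternative, (F3) with $t=q+\log J$ gives $\max_j\|B_j\|\le Cc_0^{1/4}\le\gamma$ with probability $1-o(1)$, so (1.1) holds. By symmetry of $\Sigma_j$, $\|U_\pi\Sigma_j\|_F\ge\|B_j\|_F$ for every $\pi$. Comparing odd with even groups in Proposition 3.1 gives, with probability $1-o(1)$,
$$H^*\ge c\sum_{j\text{ odd}}\|B_j\|_F^2\ge cJq^2a^2\ge cp\sqrt J/n.$$

Condition on the $n\times q$ first-block data $X$ of an odd group. The $q$ columns of the second block are then independent. Each has law $N(0,I+a^2XX')$ under the alternative and $N(0,(1+a^2q)I)$ under the null.

Since $\mu-\log(1+\mu)\le\mu^2$ for $\mu\ge-1/2$, the Kullback–Leibler divergence per column is at most $a^4\|XX'-qI\|_F^2/2$. Its mean is $a^4n(n+1)q/2$. The total divergence is thus at most $c_0$. Pinsker's inequality proves this part, including the statement for a given order.

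**The term $p^{3/2}/(n\log^{3/2}p)$.**

*Construction.* Let $\ell$ be the least odd integer with $\ell\ge2\log_2p$. Take disjoint layers $\mathcal V_0,\dots,\mathcal V_\ell$ of $q=\lfloor p/(\ell+1)\rfloor$ variables each. Put
$$N=nJ,\qquad \sigma^2=1/(C_3N),\qquad \eta=1/(4q),\qquad a=\eta^{1/4}\sigma,$$
where $C_3$ is a large constant.

Give each variable a sign $s_k$. The signs are $+1$ on $\mathcal V_0$, equal to a common value $u$ on $\mathcal V_\ell$, and independent and uniform on the other layers. For $k\in\mathcal V_i$ and $l\in\mathcal V_{i-1}$, let $B_{kl}=\pm a$, with an independent uniform sign, if $s_k=s_l$. All other entries of $B$ are zero. By (F3) applied to each block, $\|B\|\le Ca\sqrt q\le\gamma$ with probability $1-o(1)$.

Fix a matching between $\mathcal V_0$ and $\mathcal V_\ell$. Let $M$ be its indicator matrix, with rows in $\mathcal V_0$ and columns in $\mathcal V_\ell$. Let $D$ be diagonal, equal to $1+\gamma$ on odd layers and to $1$ elsewhere. Define
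$$A=(I+\gamma M)(I-B)^{-1},\qquad \Sigma_j=\begin{cases}ADA',&j\text{ odd},\\ AA',&j\text{ even}.\end{cases}$$
When $\|B\|\le\gamma$, these matrices satisfy (1.1).

*If $u=-1$, then $H^*=0$.* List the negative variables layer by layer, and then the positive variables layer by layer. In this order $B$ and $M$ are strictly lower triangular. Every group therefore has autoregressive matrix $A^{-1}$.

*If $u=+1$, then $H^*$ is large.* Put $\Phi_0=(I-B)^{-1}D(I-B)$. Since $M^2=0$,
$$\Phi:=\Sigma_1\Sigma_2^{-1}=(I+\gamma M)\Phi_0(I-\gamma M).$$
For $k\in\mathcal V_i$ and $l\in\mathcal V_{i-1}$, we have $\Phi_{kl}=B_{kl}(D_{ll}-D_{kk})$. This has absolute value $\gamma a$ when $s_k=s_l$.

The block of $\Phi$ with rows in $\mathcal V_0$ and columns in $\mathcal V_\ell$ is that of $\gamma^2(M-M\Phi_0M)$. Because $\|\Phi_0-I\|\le\gamma(1+\gamma)/(1-\gamma)\le1/2$, its matched entries are at least $\gamma^2/2$.

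With probability $1-o(1)$, every layer has at least $q/4$ positive variables. Choose a uniform matched pair $(k_0,k_\ell)$ and, independently, a uniform positive $k_i\in\mathcal V_i$ for each $0<i<\ell$. In any order $\pi$, at least one of the events
$$k_0\prec k_\ell,\qquad k_1\prec k_0,\quad\dots,\quad k_\ell\prec k_{\ell-1}$$
must occur. Their probabilities $f_0,\dots,f_\ell$ therefore sum to at least one. Since $qa^2=o(1)$,
$$\|U_\pi\Phi\|_F^2\ge f_0\,\frac{q\gamma^4}4+\sum_{i=1}^\ell f_i\,\frac{q^2\gamma^2a^2}{16}\ge cq^2a^2.$$
Proposition 3.1 gives $H^*\ge cJq^2a^2\ge cq^{3/2}/n$.

*Reduction to independent observations.* Suppose we observe
$$y_{kl}=B_{kl}+\sigma z_{kl}$$
for all pairs in consecutive layers, with independent standard normal $z_{kl}$. We show that the data can be simulated from $y$ without knowing $u$.

Let $X_i$ be the $N\times q$ data matrix of layer $i$ before multiplication by $I+\gamma M$. Let $\Delta_i\succeq I$ be the known $N\times N$ diagonal matrix of innovation variances for that layer. Generate $X_0$ directly. For $k\in\mathcal V_i$, generate column $k$ as
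$$X_{i-1}y_k+N\big(0,\ \Delta_i-\sigma^2X_{i-1}X_{i-1}'\big),\qquad y_k=(y_{kl})_{l\in\mathcal V_{i-1}},$$
and stop if $\sigma\|X_{i-1}\|>1$.

Given $B$ and the previous layers, this column has the correct law $N(X_{i-1}B_k,\Delta_i)$, where $B_k=(B_{kl})_{l\in\mathcal V_{i-1}}$, and the columns are independent. Apply (F3) separately to the odd and even groups, using $q\le N$. For large $C_3$, the probability of stopping is $o(1)$. Finally multiply each observation by the known matrix $I+\gamma M$.

*The observations $y$ do not reveal $u$.* Let $u$ be uniform. Given the signs $s$, the $y_{kl}$ are independent. Each has law $\nu_0=N(0,\sigma^2)$ if $s_ks_l=-1$, and otherwise
$$\nu_1=\tfrac12N(a,\sigma^2)+\tfrac12N(-a,\sigma^2).$$
Here $\chi^2(\nu_1\|\nu_0)=\cosh(\sqrt\eta)-1\le\eta$.

The mixture family $\nu_t=(1-t)\nu_0+t\nu_1$ has Fisher information $\mathcal I(t)\le\eta/(1-t)\le\eta/\{t(1-t)\}$. Taylor's formula then gives
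$$\mathrm{KL}(\nu_t\|\nu_{t'})=\int_{t'}^t(t-v)\,\mathcal I(v)\,dv\le\eta\,\mathrm{KL}\big(\mathrm{Ber}(t)\,\|\,\mathrm{Ber}(t')\big).$$
So, conditionally on the other observations, $y_{kl}$ carries at most $\eta$ times as much information about $u$ as $s_ks_l$ does. By the chain rule, replacing $y_{kl}$ by an observation that reveals $s_ks_l$ with probability $\eta$, and nothing otherwise, cannot decrease the information about $u$. Make this replacement for one pair at a time.

Suppose no path of revealed pairs joins $\mathcal V_0$ to $\mathcal V_\ell$. Flipping all signs in the revealed components that meet $\mathcal V_\ell$ then preserves the prior and the observations while changing $u$. In that case $u$ remains uniform.

Each variable belongs to at most $2q$ pairs, so such a path exists with probability at most $q(2q\eta)^\ell\le1/p$. The mutual information between $u$ and $y$ is thus at most $(\log2)/p$. By Pinsker's inequality and the simulation, the two data distributions have total variation distance $o(1)$. ∎

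### Proof of Theorem 3.4

Condition on $\hat\pi$, and let $T_j,D_j^{\hat\pi}$ be the factors of $\Sigma_j$ in that order. Let $\bar\Sigma$ be the average of the $\Sigma_j$. Proposition 3.1 and convexity give
$$\sum_j\|T_j-T_{\hat\pi}(\bar\Sigma)\|_F^2\le C\sum_j\|U_{\hat\pi}(\bar\Sigma\Sigma_j^{-1})\|_F^2\le\frac CJ\sum_{j,j'}\|U_{\hat\pi}(\Sigma_{j'}\Sigma_j^{-1})\|_F^2\le CH(\hat\pi).\tag{A.7}$$
Clipping is the Frobenius projection onto a convex set containing $\bar\Sigma$ and each $D_j^{\hat\pi}$. Hence
$$E\|\hat T-T_{\hat\pi}(\bar\Sigma)\|_F^2\le CE\|\bar S-\bar\Sigma\|_F^2\le Cp^2/(nJ),\tag{A.8}$$
$$E\|\hat D_j-D_j^{\hat\pi}\|_F^2\le Cp/n+CE\|\hat T-T_j\|_F^2.$$
All factors and their inverses are bounded in operator norm. The expected loss given $\hat\pi$ is therefore at most $C\{H(\hat\pi)+p(J+p)/n\}$. Markov's inequality, applied to this loss and to (A.8), together with Theorem 3.1 proves the first claim.

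For the second claim, let $\pi$ be an order in which the groups share $T$. Factor $\bar\Sigma^{-1}=V'V=\tilde V'\tilde V$, where $V$ is $\pi$-lower, $\tilde V$ is $\hat\pi$-lower, and both have positive diagonals. Then $O=\tilde VV^{-1}$ is orthogonal and $\Sigma_j\bar\Sigma^{-1}=V^{-1}\Lambda_jV$.

The matrix $Z_j=V^{-1}\Lambda_jV-\tilde V^{-1}\Lambda_j\tilde V$ has zero diagonal, and $Z_j\bar\Sigma$ is symmetric. Also $U_{\hat\pi}Z_j=U_{\hat\pi}(\Sigma_j\bar\Sigma^{-1})$. Proposition 3.2(i) with $K_0=\bar\Sigma^{-1}$, Proposition 3.1 and (A.7) give $\sum_j\|Z_j\|_F^2\le CH(\hat\pi)$. Since $\tilde VZ_j\tilde V^{-1}=O\Lambda_jO'-\Lambda_j$,
$$\Gamma\sum_{k\ne l}O_{kl}^2\le\sum_j\|O\Lambda_j-\Lambda_jO\|_F^2\le CH(\hat\pi).$$

Normalizing the rows of $\tilde V=OV$ gives $T_{\hat\pi}(\bar\Sigma)=\Delta T+F$, with $\Delta$ diagonal and $\|F\|_F^2\le CH(\hat\pi)/\Gamma$. Comparing diagonals shows that $\Delta=I-\operatorname{diag}(F)$. Thus $\|T_{\hat\pi}(\bar\Sigma)-T\|_F^2\le CH(\hat\pi)/\Gamma$. The bound from (A.8) and Theorem 3.1 finish the proof. ∎
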